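# A SHORT PROOF OF THE COMPLEXITY BOUND FOR SHORTEST PATHS IN ACYCLIC NETWORKS WITH MARKOVIAN ARC COSTS

Claude

*Autonomous unpublished manuscript*

A vehicle crosses an acyclic network of $n$ nodes and may wait at any node at a positive cost. Arc costs depend on independent, irreducible, stationary $K$-state Markov chains, one per node, each observed only at its own node. Psaraftis and Tsitsiklis showed that an optimal policy can be found in $O(n^2K+nK^3)$ arithmetic operations. We give a short, self-contained proof. The algorithm is the known one of eliminating states one at a time, and the simplification lies in its justification. We treat the equations at a node as an arbitrary system with nonnegative coefficients. The inequality that selects a state then also shows that its elimination is valid, so the reduced equations need no probabilistic meaning and no matrix theory. For a single arc, the same argument yields the known results on policy iteration and on varying the waiting cost.

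---

This paper concerns the following problem of Psaraftis and Tsitsiklis (1993). A vehicle must travel from node 1 to node $n$ of a directed acyclic graph $G=(N,A)$. Each node $i$ carries a Markov chain with states $1,\dots,K$ and known transition probabilities $p^i_{mk}$. The vehicle sees only the chain at its current node. At node $i$ in state $m$, it either takes an arc $(i,j)$ and pays $f_{ij}(m)$, or pays $C>0$ and waits for one transition. The aim is to minimize the expected total cost.

We use the following conventions.

1. Every arc $(i,j)$ has $i<j$. Node $n$ is reachable from node 1, and nodes from which it is not reachable have been deleted. Thus each $i<n$ has a nonempty set $J(i)$ of successors.

2. The chains are irreducible, independent and stationary. Since no node is visited twice, the state found on arrival at $j$ has the stationary distribution $\Pi^j$, whatever the vehicle has seen before.

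3. A policy may be randomized and may use all past observations. A trip that never ends includes infinitely many waits, so its cost is infinite.

4. Arc costs may be any real numbers, but we can and do assume them nonnegative. To arrange this, add $M(j-i)$ to every $f_{ij}(m)$, where $M=\max|f_{ij}(m)|$. The cost of every trip from $i$ to $n$ then rises by the same amount $M(n-i)$.

5. Complexity is the number of arithmetic operations and comparisons.

The main result of Psaraftis and Tsitsiklis is that the problem can be solved in $O(n^2K+nK^3)$ operations. Its core is an $O(K^3)$ bound for the optimal stopping problem at one node. Their proof combines a general theorem on stochastic shortest paths (Bertsekas and Tsitsiklis 1991), the monotonicity of policy iteration, and low-rank updates of a matrix inverse. They obtain the same bound from the parametric simplex method. Later work on the stopping problem includes the forward algorithms of Irle (2006) and Miclo and Villeneuve (2021), and the cubic pivoting method of Niño-Mora (2007).

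The closest earlier work, and the simplest route known to us, is state elimination. Sonin (1999) removes states at which stopping is not optimal, corrects the transition probabilities, and proves that the new stopping problem is equivalent to the old one. The same pivots occur in the method of Chandrasekaran (1970) for linear complementarity problems with a Z-matrix, where a feasibility argument deals with nonpositive pivots. An equation of the same shape defines the clearing payments of Eisenberg and Noe (2001), and Gaussian elimination has been applied to it in the setting of substochastic matrices (Kabanov, Mokbel and El Bitar 2018).

Our procedure is this elimination, and we claim no new algorithm. What we offer is a proof with fewer things to check. The only property carried through the elimination is that the coefficients are nonnegative. We do not show that the reduced matrix is stochastic or substochastic, construct an embedded chain, or prove two problems equivalent. We simply exhibit one solution of the optimality equations. The standard verification argument, written out once for the whole network, does the rest.

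Section 1 treats a single arc, Section 2 treats the network, and Section 3 contains concluding remarks. The proof of the main result, Theorem 2, consists of Sections 1.1 and 2 alone.

## 1. THE SINGLE ARC PROBLEM

Suppose that there is only one arc, with cost $f_m$ in state $m$. Comparing departure with waiting leads to the equations

$$x_m=\min\bigl(f_m,\;W_m(x)\bigr),\qquad m=1,\dots,K, \tag{1}$$

where

$$W_m(x)=C+\sum_{k=1}^K p_{mk}x_k. \tag{2}$$

Section 2 will show that their solution is unique and gives the optimal expected costs. In the terminology of Psaraftis and Tsitsiklis, state $m$ is *green* (depart) if $x_m=f_m$, and *red* (wait) if $x_m<f_m$.

### 1.1. Substitution (SUB)

It is easier to solve (1) if we forget the special form (2). Call the system (1) *nonnegative* if $f\ge0$ and every $W_m$ is an affine function whose coefficients, including the constant term, are nonnegative. Call $m$ *eligible* if $W_m(f)<f_m$. Procedure **SUB** is as follows.

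STEP 1. (**Test**)
If no state is eligible, return $x:=f$. Otherwise choose any eligible $m$.

STEP 2. (**Substitute**)
Write $W_m(x)=ax_m+U(x)$, where $U$ does not involve $x_m$, and put $L:=U/(1-a)$. Delete equation $m$, and replace $x_m$ by $L(x)$ in the other equations.

STEP 3. (**Recur**)
Solve the smaller system by **SUB**, set $x_m:=L(x)$, and return $x$.

**Theorem 1.** *For every nonnegative system (1), **SUB** returns a nonnegative solution in $O(K^3)$ operations.*

**Proof.** We use induction on $K$, the case $K=0$ being vacuous. If no state is eligible, $x=f$ is a solution. Otherwise, the eligibility of $m$ reads

$$0\le U(f)<(1-a)f_m. \tag{3}$$

Since $f_m\ge0$, this forces $1-a>0$. Hence $L$ has nonnegative coefficients, and $L(f)<f_m$.

The smaller system is therefore nonnegative. By induction, Step 3 produces a vector $x\ge0$ that satisfies equation $k$ of (1) for every $k\ne m$. In particular, $x_k\le f_k$ for these $k$. Since $x_m=L(x)$ is a rearrangement of $x_m=W_m(x)$, we obtain

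$$W_m(x)=x_m=L(x)\le L(f)<f_m. \tag{4}$$

Thus equation $m$ holds too. There are at most $K$ eliminations, and each test, substitution and evaluation of $L$ takes $O(K^2)$ operations. ∎

As an illustration, take $C=1$ and $f=(0,5,10)$. Let the chain either stay in place or advance along the cycle $1\to2\to3\to1$, each with probability $1/2$. At first only state 3 is eligible, and its equation gives $x_3=2+x_1$. Then $W_2$ becomes $2+(x_1+x_2)/2$, which equals $4.5$ at $f$. State 2 is now eligible and gives $x_2=4+x_1$. Finally $W_1$ becomes $3+x_1$, so state 1 is not eligible, and $x=(0,4,2)$.

### 1.2. Relation to Policy Iteration (PI)

This subsection and the next are not used in Section 2. They recover Theorems 1–3 of Psaraftis and Tsitsiklis, which concern the single arc equations (1)–(2).

By (4), the states that **SUB** eliminates are exactly the red ones. Adding a constant to all $f_m$ and $x_m$ preserves (1)–(2) and the linear systems below, so we may assume $\min_m f_m=0$. A state with $f_m=0$ is never eligible. Hence at most $K-1$ states are eliminated.

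Procedure **PI** starts with an empty red set $R$. Each iteration solves the linear system

$$x_m=W_m(x)\quad(m\in R),\qquad x_m=f_m\quad(m\notin R).$$

It stops if $x$ satisfies (1), and otherwise replaces $R$ by $\{m:W_m(x)<f_m\}$.

**Corollary 1.** *For a single arc, **PI** never removes a state from $R$. It stops within $K$ iterations and can be carried out in $O(K^3)$ operations.*

**Proof.** Suppose inductively that **SUB** can eliminate the members of $R$ in some order, leaving functions $W'_k$ for $k\notin R$. These steps are Gaussian elimination on the linear system of **PI**. That system therefore has a unique solution $x$, found by back substitution, and $W_k(x)=W'_k(f)$ for $k\notin R$. Applying (4) in reverse order of elimination gives $W_m(x)=x_m<f_m$ for all $m\in R$. So the next red set consists of $R$ and the states that are now eligible.

If no state is eligible, $x$ solves (1). Otherwise all the eligible states can be eliminated in turn. Indeed, eliminating $m$ changes $W'_k(f)$ only by putting the smaller number $L(f)$ in place of $f_m$, so the others stay eligible. This continues the induction. The set $R$ grows at every iteration but the last, and $|R|\le K-1$. Each elimination and each back substitution takes $O(K^2)$ operations. ∎

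### 1.3. Varying the Waiting Cost

The free choice in Step 1 lets one run serve all values of $C$. We use the largest-ratio rule familiar from the computation of Gittins indices (see Sonin 2008).

**Corollary 2.** *For a single arc, there are thresholds $\theta_m\ge0$ such that, for $C>0$, state $m$ is red exactly when $C<\theta_m$. Each $x_m(C)$ is concave, nondecreasing and piecewise linear, with at most $K$ pieces. All thresholds and pieces can be computed in $O(K^3)$ operations.*

**Proof.** Keep $C$ as a symbol. Substitution preserves the form $W_m(x)=t_mC+\sum_kq_{mk}x_k$, with $t_m\ge1$ and $q_{mk}\ge0$ independent of $C$. State $m$ is eligible exactly when

$$C<\Bigl(f_m-\sum_kq_{mk}f_k\Bigr)\Big/t_m .$$

At stage $s$, let $\gamma_s$ be the largest of these ratios. Stop if $\gamma_s\le0$. Otherwise eliminate a state attaining $\gamma_s$. This state is eligible for small $C>0$, so (3) gives $a<1$.

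For any fixed $C>0$, this sequence, cut off at the first stage with $\gamma_s\le C$, is a run of **SUB**. Hence the state eliminated at stage $s$ has threshold $\min(\gamma_1,\dots,\gamma_s)$, and states never eliminated have threshold 0. The thresholds divide $(0,\infty)$ into at most $K$ intervals. On each, one back substitution gives $x$ as an affine function of $C$ in $O(K^2)$ operations.

Finally, by Theorem 2 below with $n=2$, $x_m(C)$ is the least expected cost among policies with finite expected waiting time. Each such cost is affine and nondecreasing in $C$, so their minimum is concave and nondecreasing. ∎

## 2. THE NETWORK PROBLEM

For the network, the optimality equations are $V_n(m)=0$ and, for $i<n$,

$$V_i(m)=\min\Bigl(F_i(m),\;C+\sum_kp^i_{mk}V_i(k)\Bigr), \tag{5}$$

where

$$F_i(m)=\min_{j\in J(i)}\bigl(f_{ij}(m)+\bar V_j\bigr),\qquad \bar V_j=\sum_k\Pi^j_kV_j(k). \tag{6}$$

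The shift in convention 4 merely adds $M(n-i)$ to $V_i(m)$ in each solution. Once the nodes after $i$ have been treated, (5) is a system of type (1). We therefore use the backward recursion of Psaraftis and Tsitsiklis, with **SUB** at each node.

**Network Procedure (NET)**

STEP 1. (**Initialize**)
Compute each $\Pi^i$ from its balance equations by Gaussian elimination. Set $V_n:=0$ and $\bar V_n:=0$.

STEP 2. (**Sweep backward**)
For $i=n-1,\dots,1$, compute $F_i$ from (6), solve (5) by **SUB**, and store $\bar V_i$.

STEP 3. (**Read off the policy**)
At node $i$ in state $m$, wait if $V_i(m)<F_i(m)$ (red). Otherwise (green), go to a node $j$ attaining the minimum in (6).

**Theorem 2.** *In the model of the introduction (acyclic network, $C>0$, and independent, irreducible, stationary chains observed only at their own nodes), equations (5)–(6) have exactly one real solution $V$. The number $V_i(m)$ is the least expected cost from node $i$ in state $m$ over all policies, and the policy of Step 3 attains it. **NET** computes $V$ and this policy in $O(|A|K+nK^3)$ operations, and hence in $O(n^2K+nK^3)$ operations.*

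**Proof.** If $V_j\ge0$ for all $j>i$, then $F_i\ge0$, and Theorem 1 supplies a solution $V_i\ge0$ of (5). Thus **NET** finds a solution. It spends $O(K)$ operations per arc and $O(K^3)$ per node.

Now let $V$ be any real solution, and let $\pi^*$ be the policy that Step 3 derives from it. Start at node $i$ in state $m$ and follow an arbitrary policy. Let $S_t$ be the cost of the first $t$ decisions, and let $Y_t$ be the value of $V$ at the node and state then occupied. After arrival at $n$, $S_t$ is constant and $Y_t=0$. The $Y_t$ are uniformly bounded, and $S_t$ increases to the total cost $S$.

Given the past and the next decision, the expectation of $S_{t+1}-S_t+Y_{t+1}$ is the term of (5)–(6) that corresponds to that decision. It is therefore at least $Y_t$, with equality under $\pi^*$. Taking expectations and summing, we get

$$E[S_t]+E[Y_t]\ge V_i(m),\quad\text{with equality under }\pi^*. \tag{7}$$

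If $E[S]<\infty$, the vehicle arrives with probability one, so $E[Y_t]\to0$ by bounded convergence. Letting $t\to\infty$ in (7) gives $E[S]\ge V_i(m)$, an inequality that is trivial when $E[S]=\infty$.

Under $\pi^*$, equality in (7) keeps $E[S_t]$ bounded, so $E[S]<\infty$ by monotone convergence. The same limit then gives $E[S]=V_i(m)$. Thus $\pi^*$ is optimal. Every solution $V$ equals the optimal cost, so the solution is unique. ∎

## 3. CONCLUDING REMARKS

We have derived the $O(n^2K+nK^3)$ bound from one induction and one telescoping sum. Three comments follow.

1. Inequality (3) does three jobs: it selects the state, shows that the pivot $1-a$ is positive, and shows that the discarded option $f_m$ will never be needed. This is why row sums and embedded chains play no part in the elimination. The cubic bound is simply the cost of Gaussian elimination, so no inverse has to be maintained.

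2. The induction is short partly because it asks only for existence. A nonnegative system can have many solutions, as $x=\min(1,x)$ shows. Uniqueness and optimality are established together at the end, and only for the original equations.

3. The proof of Theorem 2 applies unchanged to positive waiting costs that depend on the node and the state. It does not cover networks with cycles, where earlier observations carry information about a revisited node. Corollary 2, like the results it recovers, concerns a single arc only.
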